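\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tp}[1]{\,{}^{t}\!#1}
\newcommand{\Om}{\overline{\Omega}}

\begin{document}

\title{\bf Riesz distributions as spectral bounds for Gaussian matrices with independent rows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent Running title: \emph{Riesz distributions as spectral bounds}

\noindent\rule{\textwidth}{0.4pt}

{\small
\noindent{\bf Abstract}: If the missing entries of a standard Gaussian sample form a staircase and are replaced by zeros, the Gram matrix of the sample has a Riesz distribution. We ask what remains of this for other patterns and, more generally, for independent centered Gaussian rows with arbitrary covariances. The identity becomes an inequality for the whole spectrum. Suppose that the $k$th covariance is at most $v_kI$ and has trace $v_ks_k$, with $s/2$ in the Gindikin set. Then the mean of every convex symmetric function of the eigenvalues is at most its mean under the Riesz distribution with shape $s/2$ and row variances $v_k$. The $s_k$ need not be integers, and suitable parameters always exist after reordering the rows. Up to a rotation, only the staircase gives the two spectra the same distribution. If the covariances are multiples of projections of ranks $s_k\geq k$, we also prove that the spectrum is at least as likely as the Riesz spectrum to lie in any given interval. As a consequence of the first result, Gordon's lower bound $\sqrt s-\sqrt r$ for the mean of the least singular value holds for any $r$ independent centered Gaussian rows whose covariances are at most $I$ and have traces at least an integer $s\geq r$.

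\medskip
\noindent{\it Keywords:} Riesz probability distribution, Wishart probability distribution, missing data, convex order, least singular value, Laplace transform.

\medskip
\noindent AMS Classification: 60B20, 60E15, 62H10.
}

\noindent\rule{\textwidth}{0.4pt}

\section{Introduction}

Throughout, $V_r$ stands for the real symmetric matrices of order $r$, with $\langle\theta,x\rangle=\tr(\theta x)$, and $\Omega_r\subset\Om_r$ for the positive definite and the positive semi-definite ones. We write $x\preceq y$ when $y-x\in\Om_r$. The eigenvalues of $x$ are $\lambda_1(x)\geq\dots\geq\lambda_r(x)$, and $x\oplus y$ is a block diagonal matrix. A function of $x$ is called \emph{spectral} if it depends only on the eigenvalues. Convex functions are understood to be lower semi-continuous, with values in $(-\infty,+\infty]$. Examples of convex spectral functions on $\Om_r$ are
$$\lambda_1(x)+\dots+\lambda_j(x),\qquad -\lambda_r(x),\qquad -\log\det x,\qquad \tr\varphi(x)\ \ (\varphi\text{ convex}).$$

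Consider an $r\times n$ matrix $U$ whose rows are independent vectors $u_k\sim N_n(0,\Sigma_k)$, $\Sigma_k\neq0$, and put $X=U\tp U$. We measure the covariances by positive numbers $v_k$ and $s_k$ such that
\begin{equation}\label{hyp}
\Sigma_k\preceq v_kI_n,\qquad \tr\Sigma_k=v_ks_k,\qquad 1\leq k\leq r.
\end{equation}
The basic example is a sample of size $n$ from $N_r(0,I_r)$ in which a fixed set of entries is missing and replaced by zeros. There $\Sigma_k$ is a diagonal projection, $v_k=1$, and $s_k$ counts the observations of the $k$th variable.

For a complete sample, $X$ is a Wishart matrix. Hassairi \cite{H} has shown that if the sets of observations increase with $k$, so that they form a staircase, then $X$ has the Riesz distribution with shape parameter $s/2=(s_1/2,\dots,s_r/2)$. A construction by quadratic maps on homogeneous cones is given by Graczyk and Ishi \cite{GI}. It is natural to ask how $X$ is related to this Riesz distribution when the pattern is not a staircase, or when the $\Sigma_k$ are not projections at all. The second moment gives a first indication.

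\begin{proposition}\label{second}
Assume (\ref{hyp}) and put $\delta=\sum_{i\leq k}\tr\big(\Sigma_i(v_kI_n-\Sigma_k)\big)$. Then
\begin{equation}\label{mom2}
E\tr X^2=\sum_kv_k^2s_k^2+2\sum_{i\leq k}v_iv_ks_i-2\delta .
\end{equation}
Moreover $\delta\geq0$, and $\delta=0$ if and only if the $\Sigma_k/v_k$ are orthogonal projections whose ranges increase with $k$.
\end{proposition}

\begin{proof}
Formula (\ref{mom2}) comes from $E|u_k|^4=(\tr\Sigma_k)^2+2\tr\Sigma_k^2$ and from $E\langle u_i,u_k\rangle^2=\tr(\Sigma_i\Sigma_k)$, $i\neq k$. Each term of $\delta$ is the trace of a product of two elements of $\Om_n$. It is therefore nonnegative, and it vanishes only when the product does. For $i=k$ this says that $\Sigma_k/v_k$ is a projection. For $i<k$ it then says that the range of this projection contains that of $\Sigma_i$.
\end{proof}

Thus $\delta=0$ describes the staircase, up to a rotation of $\R^n$. We will prove that the Riesz distribution bounds the mean of \emph{every} convex spectral function of $X$, as soon as the Riesz distribution with shape $s/2$ exists (Theorem \ref{main}). This includes singular distributions, and also real or non-monotone parameters $s$, which correspond to no staircase. For projections of ranks $s_k\geq k$ we also compare probabilities, at both ends of the spectrum together (Theorem \ref{prob}).

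For $r=1$ and integer $s_1$, the first result is a classical inequality for weighted sums of chi-square variables (Marshall and Proschan \cite{MP}). In higher dimension, the closest results that we know compare moments, for matrices with independent entries. They are due to Bandeira and van Handel \cite{BvH}, to Cai, Han and Zhang \cite{CHZ} for centered moments, and to Brailovskaya and van Handel \cite{BrvH}, who found that block diagonal variance patterns maximize $E\tr X^p$. These results use the column sums of the variances as well as the row sums, so they are stronger than ours for the norm of a sparse matrix. Ours use the row sums only, but they allow dependence within a row and are not restricted to polynomials. In particular they compare the least eigenvalue and the inverse of $X$ with no loss. For the least eigenvalue there are bounds of Bandeira, Boedihardjo and van Handel \cite{BBvH}, by a free model, and of Tropp \cite{T}, by a symmetric Gaussian matrix. They cover many models that we do not treat, and they have error terms which are logarithmic in the dimension.

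\section{Riesz distributions}

For $x\in\Omega_r$, let $\Delta_k(x)$ be the leading principal minor of order $k$, with $\Delta_0=1$. For $a\in\R^r$, the generalized power is
$$\Delta_a(x)=\prod_{k=1}^r\left(\frac{\Delta_k(x)}{\Delta_{k-1}(x)}\right)^{a_k}.$$
To $s\in\R^r$ we attach numbers $m_k$ and integers $\rho_k$ by
\begin{equation}\label{rho}
\rho_0=0,\qquad m_k=s_k-\rho_{k-1},\qquad
\rho_k=\rho_{k-1}+\mathbf 1_{\{m_k>0\}} .
\end{equation}
The Gindikin set $\Xi$ consists of the vectors $s/2$ for which all the $m_k$ are nonnegative. We recall Gindikin's theorem \cite{G} (see also \cite{FK}), in the form used by Hassairi and Lajmi \cite{HL} to define the Riesz distributions.

\begin{theorem}
Let $\sigma\in\Omega_r$. The function
\begin{equation}\label{LT}
\theta\longmapsto\frac{\Delta_{s/2}\big((\sigma-\theta)^{-1}\big)}{\Delta_{s/2}(\sigma^{-1})},\qquad\theta\in\sigma-\Omega_r,
\end{equation}
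is the Laplace transform of a probability distribution, denoted by $R_r(s/2,\sigma)$, exactly when $s/2\in\Xi$.
\end{theorem}

The condition holds if $s_k\geq k-1$ for all $k$. It also holds if $s$ is a nondecreasing sequence of positive integers, because then $\rho_k\leq s_k$ by induction. Hence \emph{any} nonzero covariances satisfy (\ref{hyp}) with some $s/2\in\Xi$, after a reordering of the rows. It is enough to take for $s_k$ the integer part of $\tr\Sigma_k/\lambda_1(\Sigma_k)$ and to sort the rows by $s_k$, which does not change the spectrum of $X$.

From now on $s/2\in\Xi$ and
$$\sigma=\operatorname{diag}\Big(\frac1{2v_1},\dots,\frac1{2v_r}\Big).$$
Let $T$ be a lower triangular matrix with independent entries, defined as follows. If $m_k=0$, its $k$th column is zero. If $m_k>0$, then $T_{kk}>0$, $T_{kk}^2/v_k\sim\chi^2_{m_k}$, and $T_{ik}\sim N(0,v_i)$ for $i>k$. The following Bartlett decomposition is known (see \cite{HL,HL2,GI}). We check it in our normalization.

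\begin{proposition}\label{bartlett}
The matrix $Y=T\tp T$ has the distribution $R_r(s/2,\sigma)$.
\end{proposition}

\begin{proof}
Since $\Delta_a(DxD)=\Delta_a(D^2)\Delta_a(x)$ for a positive diagonal matrix $D$, we may take all $v_k=1$. Let $y=I_r-2\theta\in\Omega_r$, let $d_k$ be its principal minor on the indices $k,\dots,r$, and put $d_{r+1}=1$. If $\tau$ is the $k$th column of $T$ and $m_k>0$, we integrate first in the Gaussian entries and then in $T_{kk}$, and get
$$Ee^{\langle\tau,\theta\tau\rangle}=d_{k+1}^{-1/2}(d_k/d_{k+1})^{-m_k/2}.$$
As $d_{k+1}=\prod_{j>k}d_j/d_{j+1}$, the product over all columns is $\prod_j(d_j/d_{j+1})^{-(m_j+\rho_{j-1})/2}$. By Jacobi's identity $\Delta_j(y^{-1})=d_{j+1}/d_1$, this equals $\Delta_{s/2}(y^{-1})$, which is (\ref{LT}).
\end{proof}

In particular $Y$ has rank $\rho_r$. Let $Y_k$ be its leading block of order $k$. Let $B$ be the $(k-1)\times\rho_{k-1}$ matrix of the nonzero columns of the leading block of order $k-1$ of $T$. Then
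\begin{equation}\label{step}
Y_{k-1}=B\tp B,\qquad
Y_k=\begin{pmatrix}Y_{k-1}&\sqrt{v_k}\,Bg\\ \sqrt{v_k}\tp{(Bg)}&v_k\big(|g|^2+\chi^2_{m_k}\big)\end{pmatrix},
\end{equation}
where $g$ is standard Gaussian in $\R^{\rho_{k-1}}$, the three objects $B$, $g$, $\chi^2_{m_k}$ are independent, and $\chi_0^2=0$. It follows that $EY_{kk}^2=v_k^2(s_k^2+2s_k)$ and that $EY_{ik}^2=v_iv_ks_i$ for $i<k$. Therefore (\ref{mom2}) reads
\begin{equation}\label{gap}
E\tr Y^2-E\tr X^2=2\delta.
\end{equation}

\section{Main results}

We first compare one Gaussian vector with the pair $(g,|g|^2+\chi^2_{m_k})$ which appears in (\ref{step}). Below, $\pi$ denotes the projection on the first $p$ coordinates. The hypothesis $p\leq s$ will be exactly Gindikin's condition $m_k\geq0$.

\begin{proposition}\label{vector}
Let $u\sim N_n(0,\Sigma)$, with $\Sigma\preceq I_n$ and $\tr\Sigma=s>0$. Let $p$ be an integer with $0\leq p\leq s$, and let $g\sim N_p(0,I_p)$ be independent of $\chi^2_{s-p}$. Then, for every convex Lipschitz function $\phi$ on $\R^p\times\R$,
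$$E\phi\big(\pi u,|u|^2\big)\leq E\phi\big(g,|g|^2+\chi^2_{s-p}\big).$$
\end{proposition}

The proof interpolates between the two Laplace transforms, as Houdr\'e, P\'erez-Abreu and Surgailis \cite{HPS} do for infinitely divisible distributions. Our distributions need not be infinitely divisible, so we have to find a path along which the transforms remain those of positive measures.

\begin{proof}
We may suppose that $\Sigma$ is invertible, by replacing it with $(1-\epsilon)\Sigma+\epsilon\frac snI_n$ and letting $\epsilon\to0$. By mollification, we may also suppose that $\phi$ is smooth, with bounded first and second derivatives. Put $K=\Sigma^{-1}-I_n\succeq0$. For $t\geq0$, $y\in\R^p$ and $\alpha,\beta\in[0,1]$, define
$$z=1+2t,\qquad H_\beta(t)=\pi(zI_n+\beta K)^{-1}\tp\pi,$$
$$L_{\alpha,\beta}(y,t)=\det(I_n+2t\Sigma)^{-\alpha/2}\,z^{-(1-\alpha)s/2}\exp\Big(-\tfrac12\langle y,H_\beta(t)y\rangle\Big).$$
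Gaussian integration gives
$$L_{1,1}(y,t)=Ee^{i\langle y,\pi u\rangle-t|u|^2},\qquad
L_{0,0}(y,t)=Ee^{i\langle y,g\rangle-t(|g|^2+\chi^2_{s-p})}.$$
We move $(\alpha,\beta)$ along the segment from $(1,1)$ to $(0,1)$, and then along the segment from $(0,1)$ to $(0,0)$.

\medskip
\emph{Step 1. On this path, $L_{\alpha,\beta}(y,t)=\int e^{i\langle y,b\rangle-tc}\mu_{\alpha,\beta}(db,dc)$ for a probability measure $\mu_{\alpha,\beta}$ on $\R^p\times[0,\infty)$.}

As a function of $y$, $L_{\alpha,\beta}$ is, up to a positive constant, the Fourier transform of
\begin{equation}\label{dens}
b\longmapsto q(t)\exp\Big(-\tfrac12\langle b,H_\beta(t)^{-1}b\rangle\Big),\qquad
q(t)=L_{\alpha,\beta}(0,t)\det H_\beta(t)^{-1/2}.
\end{equation}
We show that both factors are completely monotone in $t$. The facts used about such functions are in \cite[XIII.4]{F}. Split $J=\beta K$ into blocks of orders $p$ and $n-p$. By the Schur complement formula,
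$$H_\beta^{-1}=zI+J_{11}-J_{12}(zI+J_{22})^{-1}J_{21},\qquad
\det H_\beta^{-1}=\frac{\det(zI+J)}{\det(zI+J_{22})}.$$
The positive function $t\mapsto\frac12\langle b,H_\beta^{-1}b\rangle$ has the completely monotone derivative $|b|^2+|(zI+J_{22})^{-1}J_{21}b|^2$. So the exponential in (\ref{dens}) is completely monotone.

On the path we have $\alpha=0$ or $\beta=1$. In both cases $\det(I+2t\Sigma)^{-\alpha/2}$ is a constant multiple of $\det(zI+J)^{-\alpha/2}$. Hence $q(t)$ is a positive multiple of
$$\det(zI+J_{22})^{-\alpha/2}\;z^{-(1-\alpha)(s-p)/2}\left(\frac{\det(zI+J)}{z^p\det(zI+J_{22})}\right)^{(1-\alpha)/2}.$$
The first two factors are completely monotone, since $J_{22}\succeq0$ and $s\geq p$. Put $\kappa_j=\lambda_j(J)$ and $\kappa_j'=\lambda_j(J_{22}\oplus0)$ for $1\leq j\leq n$. Cauchy's interlacing theorem and $J\succeq0$ give $0\leq\kappa_j'\leq\kappa_j$. The third factor is
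$$\exp\left(\frac{1-\alpha}2\sum_{j=1}^n\int_{\kappa_j'}^{\kappa_j}\frac{da}{z+a}\right).$$
It is the exponential of a completely monotone function, so it is completely monotone.

By Bernstein's theorem, for each $b$ the expression (\ref{dens}) is the Laplace transform in $t$ of a finite positive measure on $[0,\infty)$. This measure is weakly continuous in $b$. Integrating in $b$ gives $\mu_{\alpha,\beta}$, whose mass is $L_{\alpha,\beta}(0,0)=1$. These measures are weakly continuous along the path, as their transforms are continuous. When $p=0$ there is no variable $b$, and only $q$ is needed.

\medskip
\emph{Step 2. The integral of $\phi$ increases along the path.}

Let $\gamma_1,\dots,\gamma_n\in(0,1]$ be the eigenvalues of $\Sigma$. Their sum is $s$, so
\begin{align*}
-\partial_\alpha\log L_{\alpha,\beta}
&=\frac12\sum_j\big(\log(1+2t\gamma_j)-\gamma_j\log(1+2t)\big)\\
&=2t^2\sum_j\gamma_j(1-\gamma_j)\int_0^1\frac{a\,da}{(1+2ta\gamma_j)(1+2ta)}
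=t^2\int_0^\infty e^{-tw}\nu(dw),
\end{align*}
where $\nu$ is a finite positive measure. In the same way,
$$-\partial_\beta\log L_{\alpha,\beta}=-\frac12\big\langle y,\pi K(zI+\beta K)^{-2}\tp\pi y\big\rangle=-\int_0^\infty e^{-tw}\langle y,M_\beta(w)y\rangle\,dw,$$
where
$$M_\beta(w)=\frac w8\,\pi Ke^{-w(I+\beta K)/2}\tp\pi\succeq0 .$$
The function $M_\beta$ is integrable in $w$, uniformly in $\beta$. We integrate the derivatives of $L_{\alpha,\beta}$ along the two segments. For $\psi(b,c)=e^{i\langle y,b\rangle-tc}$, this gives
\begin{equation}\label{interp}
\begin{split}
\int\psi\,d\mu_{0,0}-\int\psi\,d\mu_{1,1}
={}&\int_0^1d\alpha\iint\partial_c^2\psi(b,c+w)\,\nu(dw)\,\mu_{\alpha,1}(db,dc)\\
&+\int_0^1d\beta\iint\tr\big(M_\beta(w)\nabla_b^2\psi(b,c+w)\big)\,dw\,\mu_{0,\beta}(db,dc).
\end{split}
\end{equation}
Both sides are holomorphic for $\operatorname{Re}t>0$ and continuous for $\operatorname{Re}t\geq0$, so (\ref{interp}) holds for imaginary $t$. By Fourier inversion, it holds for all smooth $\psi$ with compact support in $\R^{p+1}$.

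Now take $\psi=\phi\,\zeta(\cdot/R)$, where $\zeta$ is smooth, compactly supported and equal to $1$ near the origin. As $R\to\infty$, the second derivatives of $\psi$ remain uniformly bounded and converge pointwise to those of $\phi$. Since $\mu_{0,0}$ and $\mu_{1,1}$ have first moments, (\ref{interp}) holds for $\phi$. Its right side is then nonnegative, by the convexity of $\phi$.
\end{proof}

We agree that a spectral function on $\Om_d$ may be applied to any positive semi-definite matrix of rank at most $d$, by adding or removing zero eigenvalues. Both $X$ and $Y$ have rank at most $\min(r,n)$. For $Y$, this follows from (\ref{rho}) and $s_k\leq n$.

\begin{theorem}\label{main}
Let the rows $u_k\sim N_n(0,\Sigma_k)$ of $U$ be independent and satisfy (\ref{hyp}), with $s/2\in\Xi$. Let $X=U\tp U$ and $Y\sim R_r(s/2,\sigma)$. Then, for every $d\geq\min(r,n)$ and every convex spectral function $f$ on $\Om_d$,
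\begin{equation}\label{cx}
Ef(X)\leq Ef(Y).
\end{equation}
The spectra of $X$ and $Y$ have the same distribution if and only if the $\Sigma_k/v_k$ are orthogonal projections with increasing ranges. In that case $X\sim R_r(s/2,\sigma)$.
\end{theorem}

\begin{proof}
The function $f$ is the supremum of countably many affine functions $c_j+\langle\theta_j,x\rangle$. Being spectral, it is also the supremum of the functions
$$c_j+\max_{O\in O(d)}\langle\theta_j,Ox\tp O\rangle=c_j+\sum_{i=1}^d\lambda_i(\theta_j)\lambda_i(x).$$
By monotone convergence, it is enough to treat a maximum of finitely many of them. We append zero columns to $U$ so that $n\geq\max(r,d)$, and replace $\theta_j$ by $\theta_j\oplus\lambda_d(\theta_j)I_{n-d}$. This does not change the values on positive semi-definite matrices of rank at most $d$. We are thus reduced to the class $\mathcal F$ of Lipschitz convex spectral functions on $V_n$.

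Put $S_k=\sum_{i\leq k}u_i\tp{u_i}$, and take $Y=T\tp T$. We prove by induction on $k$ that
\begin{equation}\label{ind}
Ef(S_k)\leq Ef(Y_k\oplus0)\qquad\text{for all }f\in\mathcal F.
\end{equation}
For $k=0$ both sides equal $f(0)$. Suppose that (\ref{ind}) holds for $k-1$, and let $f\in\mathcal F$. Define
$$F(x)=\sup Ef(x+v_k\,u\tp u),\qquad x\in V_n,$$
where the supremum is over all $u\sim N_n(0,\Sigma)$ with $\Sigma\preceq I_n$ and $\tr\Sigma=s_k$. The function $F$ is convex and Lipschitz. It is spectral because this set of covariances is invariant under rotations. The independence of $u_k$ and $S_{k-1}$, and the induction hypothesis applied to $F$, give
\begin{equation}\label{half}
Ef(S_k)\leq EF(S_{k-1})\leq EF(Y_{k-1}\oplus0)=EF(\tp BB\oplus0),
\end{equation}
where $B$ is as in (\ref{step}).

Fix $B$, which has $p=\rho_{k-1}\leq s_k$ columns, and let $u$ be any of the vectors above. Let $A$ be the $k\times n$ matrix whose first $k-1$ rows are $(B\ \ 0)$ and whose last row is $\sqrt{v_k}\tp u$. Then
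$$\tp AA=(\tp BB\oplus0)+v_k\,u\tp u,\qquad
A\tp A=\begin{pmatrix}Y_{k-1}&\sqrt{v_k}\,B\pi u\\ \sqrt{v_k}\tp{(B\pi u)}&v_k|u|^2\end{pmatrix}.$$
These two matrices have the same nonzero eigenvalues, and the second is an affine function of $(\pi u,|u|^2)$. So $f(\tp AA)$ is a convex Lipschitz function of this pair. Proposition \ref{vector} and (\ref{step}) show that its mean is at most $E\big(f(Y_k\oplus0)\mid B\big)$. Taking the supremum over $u$, we get
$$F(\tp BB\oplus0)\leq E\big(f(Y_k\oplus0)\mid B\big).$$
With (\ref{half}), this proves (\ref{ind}). For $k=r$ it is (\ref{cx}), since $S_r=\tp UU$.

If the spectra have the same distribution, then $\delta=0$ by (\ref{gap}), and Proposition \ref{second} gives the stated form of the $\Sigma_k$. Conversely, suppose that the $\Sigma_k$ have this form. A rotation of $\R^n$ turns $U$ into a staircase with $s_k$ independent $N(0,v_k)$ entries in row $k$. Then $X\sim R_r(s/2,\sigma)$ by \cite[Theorem 3.1]{H} and a scaling of the rows.
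\end{proof}

For nondecreasing integers $s_k\leq n$, the staircase therefore maximizes all convex spectral means at once, among all covariances satisfying (\ref{hyp}). With $d=n$, the theorem bounds the spectrum of $\sum_ku_k\tp{u_k}$. In this reading the $u_k$ are the observations, and their coordinates may be correlated in any way.

The theorem also measures the distance to the Riesz spectrum. Let $\varphi$ be of class $C^2$ on $[0,\infty)$, with $a\leq\varphi''\leq b$. Apply (\ref{cx}) to the traces of $\varphi(x)-ax^2/2$ and of $bx^2/2-\varphi(x)$, and use (\ref{gap}). The result is
$$a\,\delta\ \leq\ E\tr\varphi(Y)-E\tr\varphi(X)\ \leq\ b\,\delta.$$

We now return to missing data, where probabilities can be compared as well as means. We use two published results.

\begin{itemize}
\item[(P)] (Pr\'ekopa \cite{P}.) Integrating a log-concave function over some of its variables gives a log-concave function of the others.
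\item[(FJP)] (Fefferman, Jodeit and Perlman \cite{FJP}.) Let $\omega$ be uniform on a sphere centered at the origin of $\R^m$, let $\mathcal C=-\mathcal C$ be closed and convex, and let $C$ be a linear map of $\R^m$ of norm at most $1$. Then $P(\omega\in C\mathcal C)\leq P(\omega\in\mathcal C)$.
\end{itemize}
For invertible $C$, applying (FJP) to $C^{-1}\mathcal C$ gives
\begin{equation}\label{fjp}
P(C\omega\in\mathcal C)\geq P(\omega\in\mathcal C).
\end{equation}
This extends to singular $C$ by approximation, since $\mathcal C$ is closed. Replacing one independent vector at a time with the help of log-concavity is in the spirit of Kanter \cite{K}. The additional point here is that a Riesz matrix and its inverse can be made convex in the same variables.

\begin{theorem}\label{prob}
Let the rows $u_k\sim N_n(0,v_kP_k)$ of $U$ be independent, where $P_k$ is an orthogonal projection of rank $s_k\geq k$. Let $X=U\tp U$ and $Y\sim R_r(s/2,\sigma)$. Let $N_1$ and $N_2$ be spectral norms on $V_r$ which are increasing on $\Om_r$, for instance Schatten or Ky Fan norms. Then, for all $c_1,c_2>0$,
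$$P\big(N_1(X)\leq c_1,\ N_2(X^{-1})\leq c_2\big)\geq P\big(N_1(Y)\leq c_1,\ N_2(Y^{-1})\leq c_2\big).$$
In particular, for $0\leq a<b\leq\infty$,
\begin{equation}\label{interval}
P\big(a\leq\lambda_r(X),\ \lambda_1(X)\leq b\big)\geq P\big(a\leq\lambda_r(Y),\ \lambda_1(Y)\leq b\big).
\end{equation}
\end{theorem}

\begin{proof}
Since $s_k\geq k$, both $X$ and $Y$ are almost surely invertible, and $m_k=s_k-k+1$. The set
$$\mathcal K=\{x\in\Omega_r:\ N_1(x)\leq c_1,\ N_2(x^{-1})\leq c_2\}$$
is compact and invariant under rotations. Write the last $r-k$ rows of $T$ as $(G_k\ \ Z_k)$. The matrix $G_k$ has independent rows $N_k(0,v_iI_k)$, $i>k$. The matrix $Z_k$ is triangular, invertible and independent of $G_k$. For $x\in V_k$, put
$$M(x,G,Z)=\begin{pmatrix}x+\tp GG&\tp GZ\\ \tp ZG&\tp ZZ\end{pmatrix},$$
$$F_{k,Z}(x)=P\big(M(x,G_k,Z)\in\mathcal K\big),\qquad F_k(x)=EF_{k,Z_k}(x).$$
Then $F_r=\mathbf 1_{\mathcal K}$ and $F_0=P(\tp TT\in\mathcal K)=P(Y\in\mathcal K)$. Let $X_k$ be the leading block of order $k$ of $X$. It is enough to prove that
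\begin{equation}\label{sub}
E\big(F_k(X_k)\mid u_1,\dots,u_{k-1}\big)\geq F_{k-1}(X_{k-1}),\qquad1\leq k\leq r.
\end{equation}

\emph{Step 1. For a fixed invertible $Z$, the function $F_{k,Z}$ is spectral, upper semi-continuous and log-concave.}

It is spectral because $G_kO$ has the distribution of $G_k$ for $O\in O(k)$. It is upper semi-continuous by Fatou's lemma, because $\mathcal K$ is closed. The Schur complement of $\tp ZZ$ in $M$ is $x$. Hence $M\in\mathcal K$ forces $x\in\Omega_k$, and for $x\in\Omega_k$ we have
$$M^{-1}=Qx^{-1}\tp Q+\big(0\oplus(\tp ZZ)^{-1}\big),\qquad Q=\begin{pmatrix}I_k\\-Z^{-1}G\end{pmatrix}.$$
For each $w\in\R^r$, the function $\langle w,Mw\rangle$ is convex in $(x,G)$. So is $\langle w,M^{-1}w\rangle$, because $\tp Qw$ is affine in $G$ and
$$\langle\xi,x^{-1}\xi\rangle=\sup_\eta\big(2\langle\xi,\eta\rangle-\langle\eta,x\eta\rangle\big)$$
is convex in $(x,\xi)$. Thus $M$ and $M^{-1}$ are both convex in $(x,G)$ for the order $\preceq$. As $N_1$ and $N_2$ are convex and increasing, the set $\{(x,G):M\in\mathcal K\}$ is convex. The density of $G_k$ is log-concave, so (P) applies.

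\medskip
\emph{Step 2. Proof of (\ref{sub}).}

Fix the matrix $U'$ of the first $k-1$ rows of $U$, and put $x=X_{k-1}=U'\tp{U'}$. For $b\in\R^{k-1}$ and $c\in\R$, let
$$\Gamma(b,c)=\begin{pmatrix}x&x^{1/2}b\\ \tp b\,x^{1/2}&c\end{pmatrix}.$$
Let $\xi\sim N_{s_k}(0,v_kI)$, and let $\pi$ be the projection of $\R^{s_k}$ on its first $k-1$ coordinates. The first $k$ entries of the $k$th row of $T$ form a vector $\eta$, and by the definition of $M$,
$$F_{k-1}(x)=EF_k\big((x\oplus0)+\eta\tp\eta\big).$$
The last matrix is $\tp AA$, where $A$ has the rows $(x^{1/2}\ \ 0)$ and $\tp\eta$. The matrix $A\tp A$ has the same eigenvalues, and it is distributed as $\Gamma(\pi\xi,|\xi|^2)$. Therefore
\begin{equation}\label{riesz-row}
F_{k-1}(x)=EF_k\big(\Gamma(\pi\xi,|\xi|^2)\big).
\end{equation}

On the other hand, we may write $u_k=D\xi$, where $D$ is an $n\times s_k$ matrix with orthonormal columns. The matrix $x^{-1/2}U'$ has orthonormal rows, so $x^{-1/2}U'D$ has norm at most $1$. We complete it with zero rows into a square matrix $C$ of order $s_k$. Then
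\begin{equation}\label{data-row}
X_k=\Gamma(\pi C\xi,|\xi|^2).
\end{equation}

For fixed $Z$, $c$ and $\ell>0$, consider
$$\mathcal C=\big\{w\in\R^{s_k}:\ F_{k,Z}(\Gamma(\pi w,c))\geq\ell\big\}.$$
This set is closed and convex by Step 1. It is symmetric because $\Gamma(b,c)$ and $\Gamma(-b,c)$ have the same eigenvalues. Given $|\xi|^2=c$, the vector $\xi$ is uniform on a sphere, so (\ref{fjp}) applies. Integrating in $\ell$, then in $c$, then in $Z$, we obtain
$$EF_k\big(\Gamma(\pi C\xi,|\xi|^2)\big)\geq EF_k\big(\Gamma(\pi\xi,|\xi|^2)\big).$$
By (\ref{riesz-row}) and (\ref{data-row}), this is (\ref{sub}).

Inequality (\ref{interval}) is the case where $N_1$ and $N_2$ are the operator norm. The values $a=0$ and $b=\infty$ follow by passing to the limit.
\end{proof}

When all the $s_k$ are equal, $Y$ is a Wishart matrix. Suppose, for example, that each variable of a standard Gaussian sample is observed $s\geq r$ times. Then a test which accepts when the spectrum of $X$ lies in an interval, calibrated on a complete sample of size $s$, keeps its level for every such pattern. The next proposition gives explicit consequences for the bottom of the spectrum.

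\begin{proposition}\label{lower}
Let the rows $u_k\sim N_n(0,\Sigma_k)$ be independent, with $\Sigma_k\preceq I_n$ and $\tr\Sigma_k=s_k$.
\begin{itemize}
\item[(i)] If $s_k>k+1$ for all $k$, then
$$E\tr X^{-1}\leq\prod_{k=1}^r\frac{s_k-k}{s_k-k-1}-1.$$
\item[(ii)] Let $s\geq r$ be an integer such that $s_k\geq s$ for all $k$, and let $W=G\tp G$, where $G$ is a standard Gaussian $r\times s$ matrix. Then $E\varphi(\lambda_r(X))\leq E\varphi(\lambda_r(W))$ for every convex nonincreasing function $\varphi$ on $[0,\infty)$. In particular, for $t\geq0$,
$$E\sqrt{\lambda_r(X)}\geq\sqrt s-\sqrt r,\qquad
P\Big(\sqrt{\lambda_r(X)}\leq\sqrt s-\sqrt r-t\Big)\leq e^{-t^2/2}.$$
\item[(iii)] If, in (ii), the $\Sigma_k$ are projections, then $P(\lambda_r(X)<a)\leq P(\lambda_r(W)<a)$ for all $a>0$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Here the matrix $B$ of (\ref{step}) is square and invertible, and
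$$\tr Y_k^{-1}=\tr Y_{k-1}^{-1}+\frac{1+|\tp B^{-1}g|^2}{\chi^2_{s_k-k+1}}.$$
Taking means, we get $1+E\tr Y_k^{-1}=\big(1+E\tr Y_{k-1}^{-1}\big)\big(1+\frac1{s_k-k-1}\big)$. It remains to apply Theorem \ref{main}.

(ii) Multiplying row $k$ by $\sqrt{s/s_k}\leq1$ does not increase any singular value of $U$, so we may suppose that all $s_k=s$. Then $Y$ is distributed as $W$. Since $\lambda_r$ is concave, Theorem \ref{main} applies to $\varphi\circ\lambda_r$.

The variable $\zeta=\sqrt{\lambda_r(W)}$ satisfies Gordon's inequality $E\zeta\geq\sqrt s-\sqrt r$ (see \cite[Theorem II.13]{DS}). It is a $1$-Lipschitz function of $G$, so Gaussian concentration gives $Ee^{-t\zeta}\leq e^{-tE\zeta+t^2/2}$. The choice $\varphi(\lambda)=-\sqrt\lambda$ gives the first bound. The choice $\varphi(\lambda)=e^{-t\sqrt\lambda}$ and Markov's inequality give the second.

(iii) Sort the rows so that the integers $s_k$ are nondecreasing. Then $Y$ is distributed as the Gram matrix of a staircase whose first $s$ columns are complete. We may therefore construct $Y$ and $W$ with $Y\succeq W$, and apply (\ref{interval}) with $b=\infty$.
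\end{proof}

We end with two examples which show that the two theorems cannot be merged into one.

First, Theorem \ref{prob} fails for general covariances, already for $r=1$. If $\Sigma_1/v_1$ is not a projection, then $X$ and $Y$ have the same mean and different distributions, so they are not stochastically ordered.

Secondly, even for projections, (\ref{cx}) is not a stochastic inequality for every $f$ when the $v_k$ are allowed to differ. Take $r=n=3$ and $v_1=v_2=1$, and let the rows be observed on $\{1\}$, $\{2,3\}$ and $\{1,2,3\}$. The corresponding staircase has $\{1,2\}$ in place of $\{2,3\}$. As $v_3\to\infty$, the concave function $\lambda_2+\lambda_3$ of the Gram matrix converges in distribution to $\tr S_2-\langle\omega,S_2\omega\rangle$. Here $S_2=u_1\tp{u_1}+u_2\tp{u_2}$, and $\omega$ is an independent uniform unit vector. This limit has mean $2$ for both patterns. Its second moment is $6+\frac2{15}E\tr S_2^2$, which differs between them. So the limits are not stochastically ordered, and neither are the two variables $\lambda_2+\lambda_3$ for large $v_3$.

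\end{document}
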